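\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\calU}{\mathcal{U}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mK}{\boldsymbol{K}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mV}{\boldsymbol{V}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mOmega}{\boldsymbol{\Omega}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\grad}{grad}
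\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\trace}{trace}

\title{\LARGE \bf A Short Convergence Proof for the Product-Unitary\\ Variational Quantum Eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ansatz-free formulation of the Variational Quantum Eigensolver (VQE), the energy is minimized over a product of $N$ unitary matrices. Qin proved that Riemannian gradient descent (RGD) converges linearly on this problem when the initial energy error is at most half the spectral gap. We give a one-page proof of this theorem that uses only elementary linear algebra. The updates of the $N$ layers telescope into one plane rotation, so each iteration acts on the state as a step of the shifted power method, and every excited amplitude shrinks. The proof allows larger step sizes than the original and gives a better rate. At the largest admissible step size, the iteration count is independent of the depth and is linear, rather than quadratic, in the inverse gap. The same computation gives the strict saddle property at every depth, convergence from every initial state with nonzero ground-state overlap, and the exact asymptotic rate.
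\end{abstract}

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} estimates the smallest eigenvalue of a Hamiltonian $\mH\in\mathbb{C}^{D\times D}$ by adjusting a circuit that acts on a unit reference state $\ket{\vphi_0}$. One way to separate the geometry of this problem from the choice of ansatz is to let the circuit range over the whole unitary group $\calU(D)$ and to run Riemannian gradient descent (RGD) there \cite{wiersema,lai}. For a circuit with $N$ layers, Qin \cite{qin} studied the objective
\begin{equation}
\label{eq:objective}
g(\mU_1,\ldots,\mU_N)=\bra{\vphi_0}\mU_N^\dagger\cdots\mU_1^\dagger\mH\mU_1\cdots\mU_N\ket{\vphi_0},
\qquad \mU_1,\ldots,\mU_N\in\calU(D).
\end{equation}
The main theorem of that paper \cite[Theorem~3]{qin}, whose case $N=1$ is \cite[Theorem~1]{qin}, gives an explicit linear rate for RGD started within half a spectral gap of the ground-state energy. Our aim is a simpler proof of it.

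The closest earlier work falls into three groups.
\begin{itemize}
\item \textbf{The original proof.} The only proof of the theorem that we know is in \cite[Appendices A, C and I]{qin}. It combines a Lipschitz estimate for the gradient of each layer, a second-order error bound for the retraction, a descent lemma on $\calU(D)^N$, and a lower bound on the gradient norm in terms of the energy error.

\item \textbf{Exact formulas for a gradient step.}
\begin{itemize}
\item \textit{Telescoping of layers.} Ablin \cite{ablin} showed that the RGD updates of a product of orthogonal matrices telescope, so that a deep orthogonal network trains like a single layer. He works with the exponential retraction and remarks that other retractions can be used.
\item \textit{Commutators with a pure state.} Suzuki et al.\ \cite[Lemma~1]{suzuki} showed that the exponential of the commutator of $\mH$ with a pure state acts on that state as a normalized linear polynomial in $\mH$. Such commutator steps also underlie the ground-state algorithm of Gluza et al.\ \cite{gluza}.
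\end{itemize}

\item \textbf{Eigenvalue iterations.} Following each eigencomponent separately is the classical way to analyze the power method \cite{parlett}. For RGD on the Grassmannian and on the sphere, rates linear in the gap are proved by Alimisis and Vandereycken \cite{alimisis} and by Zhang et al.\ \cite[Theorem~2]{zhang}. The latter also discuss the relation to power iteration.
\end{itemize}

Our proof joins the ideas of the last two groups and adapts them to the polar retraction of \cite{qin}. We derive every identity that we need, so none of the cited results is assumed. The contributions are the following.
\begin{itemize}
\item \textbf{A short proof:} We compute one iteration exactly and read off the convergence theorem (Theorem~\ref{thm:local}). None of the four estimates in the original proof is needed, and all $N\ge1$ are treated at once. The whole argument is Appendix~\ref{app:local}.
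\item \textbf{Consequences:} A few more lines extend the strict saddle property of \cite[Theorem~2]{qin} to all depths (Theorem~\ref{thm:saddle}) and identify exactly which initializations lead to a global minimizer (Theorem~\ref{thm:global}). Neither result is used to prove Theorem~\ref{thm:local}.
\end{itemize}
We do not revisit the bounds of \cite{qin} on random Pauli initialization and on finite-shot measurements.

\medskip
\noindent{\bf Notation}: Matrices and vectors are set in bold. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\sym(\mX)=\frac12(\mX+\mX^\dagger)$ and, for invertible $\mX$, $\polar(\mX)=\mX(\mX^\dagger\mX)^{-1/2}$.

\section{Landscape Analysis of the Product-Unitary Objective}

Write $\mH=\sum_{k=0}^{D-1}E_k\ket{\vpsi_k}\bra{\vpsi_k}$ with orthonormal eigenvectors and with
$E_0=\cdots=E_{s-1}<E_s\le\cdots\le E_{D-1}$. The ground state may thus be degenerate, and the minimum of $g$ is $E_0$. The spectral gap $\Delta_1=E_s-E_0$ and the spectral width $\Gamma=E_{D-1}-E_0$ satisfy
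\begin{equation}
\label{eq:width}
0<\Delta_1\le\Gamma\le2\|\mH\|.
\end{equation}

\subsection{Local Convergence Analysis}

We use the algorithm of \cite{qin} without change. With step size $\mu>0$, all layers are updated simultaneously by
\begin{equation}
\label{eq:rgd}
\mU_h^{t+1}=\polar\big(\mU_h^t-\mu\grad_{\mU_h}g(\mU_1^t,\ldots,\mU_N^t)\big),\qquad h=1,\ldots,N.
\end{equation}
With $\vrho_0=\ket{\vphi_0}\bra{\vphi_0}$, the gradient\footnote{This is the normalization of \cite{qin}. It is half the gradient for the metric $\operatorname{Re}\trace(\vxi^\dagger\vxi')$ on each factor.} is
\begin{equation}
\label{eq:grad}
\grad_{\mU_h}g=\mG_h-\mU_h\sym(\mU_h^\dagger\mG_h),\qquad
\mG_h=(\mU_1\cdots\mU_{h-1})^\dagger\mH\mU_1\cdots\mU_N\vrho_0(\mU_{h+1}\cdots\mU_N)^\dagger .
\end{equation}
The output state and the energy error after $t$ iterations are
\[
\ket{\vx_t}=\mU_1^t\cdots\mU_N^t\ket{\vphi_0},\qquad
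\epsilon_t=g(\mU_1^t,\ldots,\mU_N^t)-E_0 .
\]

\begin{theorem}
\label{thm:local}
Let $N\ge1$ and $0<\mu\le\frac{1}{N\Gamma}$. If $\epsilon_0\le\frac{\Delta_1}{2}$, then the iterates of \eqref{eq:rgd} satisfy, for all $t\ge0$,
\begin{equation}
\label{eq:rate}
\epsilon_t\le\Big(1-\frac{N\mu\Delta_1}{4}\Big)^{2t}\epsilon_0
\le\Big(1-\frac{\Delta_1^2\mu}{32\|\mH\|}\Big)^{t}\epsilon_0 .
\end{equation}
\end{theorem}

Appendix~\ref{app:local} contains the proof. Theorems~1 and~3 of \cite{qin} assert the rightmost bound in \eqref{eq:rate}, under the same initial condition, for $\mu\le\frac{1}{(8N+1)\|\mH\|}$. By \eqref{eq:width}, all these step sizes are allowed here, so both theorems follow in full.

At the step size $\mu=\frac{1}{(8N+1)\|\mH\|}$, the contraction factor in \cite{qin} is $1-\frac{\Delta_1^2}{32(8N+1)\|\mH\|^2}$, which tends to $1$ as $N$ grows. The first bound in \eqref{eq:rate} gives a factor of at most $\big(1-\frac{\Delta_1}{36\|\mH\|}\big)^2$ for every $N$. The loss with depth, which \cite{qin} relates to barren plateaus, therefore comes from the estimate and not from the iteration \eqref{eq:rgd}.

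\subsection{Global Landscape Structure}

The formula for the gradient found in Appendix~\ref{app:local} also determines the critical points. Let $\mA_0=\mId$ and $\mA_h=\mU_1\cdots\mU_h$. Since $\mU_h=\mA_{h-1}^\dagger\mA_h$, the tangent vectors $\vxi=(\vxi_1,\ldots,\vxi_N)$ at $(\mU_1,\ldots,\mU_N)$ are exactly those of the form $\vxi_h=\mA_{h-1}^\dagger\mOmega_h\mA_h$ with each $\mOmega_h$ skew-Hermitian.

\begin{theorem}
\label{thm:saddle}
For every $N\ge1$, the point $(\mU_1,\ldots,\mU_N)$ is critical for $g$ if and only if $\ket{\vx}=\mA_N\ket{\vphi_0}$ is an eigenvector of $\mH$. If its eigenvalue is $E$, then, with $\mOmega=\mOmega_1+\cdots+\mOmega_N$,
\begin{equation}
\label{eq:hessian}
\Hess g\,[\vxi,\vxi]=2\sum_{l=0}^{D-1}(E_l-E)\,\big|\bra{\vpsi_l}\mOmega\ket{\vx}\big|^2 .
\end{equation}
If $E=E_0$, the point is a global minimizer. Otherwise the Hessian has a negative eigenvalue, so the point is a strict saddle.
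\end{theorem}

See Appendix~\ref{app:saddle} for the proof. The result transfers the familiar landscape of the Rayleigh quotient \cite{absil} to $\calU(D)^N$, and it shows that adding layers creates no spurious local minima. For $N=1$ it gives the Hessian formula and the strict saddle property of \cite[Theorem~2]{qin}. The $D$ critical points listed there should be read as representatives, because the critical points form continuous families, one for each distinct eigenvalue.

\section{Initialization Guarantee for Convergence}

The condition $\epsilon_0\le\Delta_1/2$ can be dropped at the cost of a prefactor. Let $q_t=\sum_{k<s}|\langle\vpsi_k|\vx_t\rangle|^2$ be the weight of the output state on the ground space.

\begin{theorem}
\label{thm:global}
Let $N\ge1$ and $0<\mu\le\frac{1}{N\Gamma}$. If $q_0=0$, then $q_t=0$ for all $t$. If $q_0>0$, then $(\mU_1^t,\ldots,\mU_N^t)$ converges to a global minimizer of $g$, and
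\begin{equation}
\label{eq:global}
\epsilon_t\le\Big(1-\frac{N\mu\Delta_1}{4}\Big)^{2t}\frac{\epsilon_0}{q_0}.
\end{equation}
If, in addition, $\ket{\vx_0}$ has a nonzero component in the eigenspace of $E_s$, then
\begin{equation}
\label{eq:exact}
\lim_{t\to\infty}\epsilon_t^{1/t}=\Big(1-\frac{N\mu\Delta_1}{2}\Big)^2 .
\end{equation}
\end{theorem}

This is proved in Appendix~\ref{app:global}. We draw two conclusions.
\begin{itemize}
\item \textbf{Sharpness.} By \eqref{eq:exact}, the term $N\mu\Delta_1/4$ in \eqref{eq:rate} cannot be improved by more than a factor of $2$. The asymptotic rate depends on the depth only through the product $N\mu$.
\item \textbf{Iteration count.} With $\mu=\frac1{N\Gamma}$, the error is at most $\varepsilon$ once $t\ge\frac{2\Gamma}{\Delta_1}\log\frac{\Gamma}{q_0\varepsilon}$. This counts exact gradient steps on the full unitary group. It is not a bound on gates or measurements, and it does not apply to layers restricted to an ansatz.
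\end{itemize}

\section{Conclusion}

On a product of unconstrained unitaries, RGD moves the output state by a shifted power iteration. This fact gives a short proof of the convergence theorem of \cite{qin}, with a wider range of step sizes and a rate of the correct order in both the gap and the depth. The same formulas describe all critical points and all initializations from which the method reaches the ground space.

\appendix

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

\begin{proof}
Fix an iteration $t$ and omit this index. Put $\mA_0=\mId$, $\mA_h=\mU_1\cdots\mU_h$, $\ket{\vx}=\mA_N\ket{\vphi_0}$, $\vrho=\ket{\vx}\bra{\vx}$ and $E=\bra{\vx}\mH\ket{\vx}=E_0+\epsilon_t$.

\medskip\noindent\textbf{Step 1: The layers telescope.}
We have $\mU_h=\mA_{h-1}^\dagger\mA_h$ and $\mU_{h+1}\cdots\mU_N=\mA_h^\dagger\mA_N$. Substituting these into \eqref{eq:grad} gives $\mG_h=\mA_{h-1}^\dagger\mH\vrho\mA_h$ and
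\begin{equation}
\label{eq:K}
\grad_{\mU_h}g=\mA_{h-1}^\dagger\mK\mA_h,\qquad
\mK:=\mH\vrho-\sym(\mH\vrho)=\tfrac12(\mH\vrho-\vrho\mH).
\end{equation}
Since $\mK$ is skew-Hermitian, $\mId-\mu\mK$ is invertible. Let $\mR=\polar(\mId-\mu\mK)$. For unitary $\mV$ and $\mW$ we have $\polar(\mV\mX\mW)=\mV\polar(\mX)\mW$. Hence \eqref{eq:rgd} becomes
\begin{equation}
\label{eq:layer}
\mU_h^{t+1}=\polar\big(\mA_{h-1}^\dagger(\mId-\mu\mK)\mA_h\big)=\mA_{h-1}^\dagger\mR\mA_h .
\end{equation}
The product of these matrices over $h=1,\ldots,N$ is $\mR^N\mA_N$, so $\ket{\vx_{t+1}}=\mR^N\ket{\vx}$.

\medskip\noindent\textbf{Step 2: $\mR$ is a plane rotation.}
We show that, for some real numbers $\kappa$ and $\eta$,
\begin{equation}
\label{eq:power}
\ket{\vx_{t+1}}=\kappa\big(\mId-\eta(\mH-E\mId)\big)\ket{\vx},\qquad
0<\kappa\le1,\qquad \frac{N\mu}{2}\le\eta<\frac1\Gamma .
\end{equation}
Let $v=\|(\mH-E\mId)\ket{\vx}\|\le\Gamma$. If $v=0$, then $\mK=\mathbf{0}$ and $\mR=\mId$, and we take $\kappa=1$ and $\eta=N\mu/2$. Otherwise $(\mH-E\mId)\ket{\vx}=v\ket{\vw}$ for a unit vector $\ket{\vw}$ orthogonal to $\ket{\vx}$, and $\mK=\frac v2\big(\ket{\vw}\bra{\vx}-\ket{\vx}\bra{\vw}\big)$. Set $\alpha=\arctan(\mu v/2)$. The matrix $\mId-\mu\mK$ is the identity on the orthogonal complement of $\ket{\vx},\ket{\vw}$, and in the basis $\ket{\vx},\ket{\vw}$ of their span it is
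\[
\begin{bmatrix}1&\mu v/2\\-\mu v/2&1\end{bmatrix}
=\frac1{\cos\alpha}\begin{bmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{bmatrix}.
\]
Taking the polar factor removes the scalar $1/\cos\alpha$. Therefore
\[
\mR^N\ket{\vx}=\cos(N\alpha)\ket{\vx}-\sin(N\alpha)\ket{\vw},\qquad 0<N\alpha\le\frac{N\mu v}{2}\le\frac12 .
\]
This is the identity in \eqref{eq:power}, with $\kappa=\cos(N\alpha)$ and $\eta=\tan(N\alpha)/v$. The tangent is convex on $[0,\frac12]$ and satisfies $\tan\theta<2\theta$ for $0<\theta\le\frac12$. Thus
\[
\frac{N\mu v}{2}=N\tan\alpha\le\tan(N\alpha)<2N\alpha\le N\mu v\le\frac v\Gamma ,
\]
and dividing by $v$ gives the bounds on $\eta$.

\medskip\noindent\textbf{Step 3: Every excited amplitude shrinks.}
Write $\ket{\vx}=\sum_kc_k\ket{\vpsi_k}$, so that $\epsilon_t=\sum_{k\ge s}(E_k-E_0)|c_k|^2$. By \eqref{eq:power}, one iteration multiplies $c_k$ by $\kappa(1-\eta(E_k-E))$. If $\epsilon_t\le\Delta_1/2$, then $\Delta_1/2\le E_k-E\le\Gamma$ for every $k\ge s$, and so
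\[
0\le\kappa\big(1-\eta(E_k-E)\big)\le1-a,\qquad a:=\frac{N\mu\Delta_1}{4}.
\]
Hence $\epsilon_{t+1}\le(1-a)^2\epsilon_t\le\Delta_1/2$, and induction on $t$ gives the first inequality in \eqref{eq:rate}. The second holds because $(1-a)^2\le1-a$ and, by \eqref{eq:width}, $a\ge\Delta_1^2\mu/(8\|\mH\|)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:saddle}}
\label{app:saddle}

\begin{proof}
By \eqref{eq:K}, the gradient vanishes exactly when $\mH$ commutes with $\ket{\vx}\bra{\vx}$, that is, when $\mH\ket{\vx}=E\ket{\vx}$. At a critical point, $\Hess g\,[\vxi,\vxi]$ is the second derivative of $g$ along any smooth curve with initial velocity $\vxi$. Take the curve $\mU_h(\tau)=\mA_{h-1}^\dagger e^{\tau\mOmega_h}\mA_h$. Its output state is the unit vector
\[
e^{\tau\mOmega_1}\cdots e^{\tau\mOmega_N}\ket{\vx}=\ket{\vx}+\ket{\vz},\qquad \ket{\vz}=\tau\mOmega\ket{\vx}+O(\tau^2).
\]
Since $(\mH-E\mId)\ket{\vx}=0$, along this curve we have
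\[
g-E=\bra{\vz}(\mH-E\mId)\ket{\vz}=\tau^2\bra{\vx}\mOmega^\dagger(\mH-E\mId)\mOmega\ket{\vx}+O(\tau^3),
\]
which proves \eqref{eq:hessian}. If $E=E_0$, then $g$ attains its minimum. If $E>E_0$, then $\ket{\vx}$ is orthogonal to $\ket{\vpsi_0}$. Choose $\mOmega_1=\ket{\vpsi_0}\bra{\vx}-\ket{\vx}\bra{\vpsi_0}$ and $\mOmega_h=\mathbf{0}$ for $h>1$. Then $\mOmega\ket{\vx}=\ket{\vpsi_0}$, and \eqref{eq:hessian} equals $2(E_0-E)\le-2\Delta_1<0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

\begin{proof}
Steps 1 and 2 of Appendix~\ref{app:local} do not use the initial condition. We restore the index $t$ on the quantities defined there. By \eqref{eq:power}, iteration $t$ multiplies the $k$-th amplitude by
\[
m_{k,t}=\kappa_t\big(1+\eta_t\epsilon_t-\eta_t(E_k-E_0)\big),
\]
which is positive and nonincreasing in $k$. Therefore $q_{t+1}=m_{0,t}^2q_t$ and $\epsilon_{t+1}\le m_{s,t}^2\epsilon_t$. This settles the case $q_0=0$.

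Suppose that $q_0>0$. Since $\eta_t\epsilon_t\le\eta_t\Gamma<1$ and $\eta_t\ge N\mu/2$,
\[
\frac{m_{s,t}}{m_{0,t}}=1-\frac{\eta_t\Delta_1}{1+\eta_t\epsilon_t}\le1-\frac{N\mu\Delta_1}{4}.
\]
Each iteration thus multiplies $\epsilon_t/q_t$ by at most $(1-N\mu\Delta_1/4)^2$. As $q_t\le1$, this proves \eqref{eq:global}.

Next, $v_t^2=\|(\mH-E_0\mId)\ket{\vx_t}\|^2-\epsilon_t^2\le\Gamma\epsilon_t$, and $\mR_t$ is a rotation through an angle of at most $\mu v_t/2$. By \eqref{eq:layer},
\[
\|\mU_h^{t+1}-\mU_h^t\|=\|\mR_t-\mId\|\le\frac\mu2\sqrt{\Gamma\epsilon_t}.
\]
The right side is summable by \eqref{eq:global}. Hence every layer converges in $\calU(D)$, and $g=E_0$ at the limit by continuity.

Finally, let $b>0$ be the squared norm of the component of $\ket{\vx_0}$ in the eigenspace of $E_s$. Then
\[
\Delta_1b\prod_{j<t}m_{s,j}^2\le\epsilon_t\le\epsilon_0\prod_{j<t}m_{s,j}^2 .
\]
Because $v_j\to0$, the formulas of Step 2 give $\kappa_j\to1$ and $\eta_j\to N\mu/2$. Together with $\epsilon_j\to0$, this shows that $m_{s,j}\to1-N\mu\Delta_1/2$. Taking $t$-th roots yields \eqref{eq:exact}.
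\end{proof}

\begin{thebibliography}{99}

\bibitem{peruzzo}
A.~Peruzzo, J.~McClean, P.~Shadbolt, M.-H.~Yung, X.-Q.~Zhou, P.~J.~Love, A.~Aspuru-Guzik, and J.~L.~O'Brien.
A variational eigenvalue solver on a photonic quantum processor.
\emph{Nature Communications}, 5:4213, 2014.

\bibitem{wiersema}
R.~Wiersema and N.~Killoran.
Optimizing quantum circuits with Riemannian gradient flow.
\emph{Physical Review A}, 107:062421, 2023.

\bibitem{lai}
Z.~Lai, H.~Nie, J.~Wu, and D.~An.
Quantum circuit design from a retraction-based Riemannian optimization framework.
arXiv:2602.20605, 2026.

\bibitem{qin}
Z.~Qin.
Geometric analysis of variational quantum eigensolver.
arXiv:2605.27795, 2026.

\bibitem{ablin}
P.~Ablin.
Deep orthogonal linear networks are shallow.
arXiv:2011.13831, 2020.

\bibitem{suzuki}
Y.~Suzuki, B.~H.~Tiang, J.~Son, N.~H.~Y.~Ng, Z.~Holmes, and M.~Gluza.
Double-bracket algorithm for quantum signal processing without post-selection.
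arXiv:2504.01077, 2025.

\bibitem{gluza}
M.~Gluza, J.~Son, B.~H.~Tiang, R.~Zander, R.~Seidel, Y.~Suzuki, Z.~Holmes, and N.~H.~Y.~Ng.
Double-bracket quantum algorithms for quantum imaginary-time evolution.
arXiv:2412.04554, 2024.

\bibitem{parlett}
B.~N.~Parlett.
\emph{The Symmetric Eigenvalue Problem}.
SIAM, 1998.

\bibitem{alimisis}
F.~Alimisis and B.~Vandereycken.
Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent.
arXiv:2209.03480, 2022.

\bibitem{zhang}
H.~Zhang, V.~Armegioiu, J.~Carrasquilla, S.~Mishra, J.~M\"uller, J.~Nys, and M.~Zeinhofer.
Projected inverse iteration: An eigenvalue approach to ground-state computation with neural quantum states.
arXiv:2606.07825, 2026.

\bibitem{absil}
P.-A.~Absil, R.~Mahony, and R.~Sepulchre.
\emph{Optimization Algorithms on Matrix Manifolds}.
Princeton University Press, 2008.

\end{thebibliography}

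\end{document}
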